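# How Many Variables Does the Lasso Select When It Is Tuned for Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Leng, Lin and Wahba showed that, for orthogonal and two dimensional designs, the Lasso with the smallest prediction loss often misses the true model. We determine how many variables it selects, for Gaussian noise and any fixed design with $d$ columns on which the Lasso is unique. Let $\delta$ be the statistical dimension of the image under the design of the $\ell_1$ descent cone, and suppose $\delta\gg\log^2d$. Consider any tuning rule whose loss is within $o(\sigma^2\delta/\log(ed/\delta))$ of the best on the path. With probability tending to one, it either fails to give some true variable its correct sign or selects $(1+o(1))\delta$ variables. The order of the tolerance cannot be enlarged. When the variance is known and $\delta\gg\log^9d$, the result covers $C_p$ minimized over the whole path. For a uniformly random set of $s$ true variables, with $s$ in place of $\delta$ in these conditions, the second alternative forces a false discovery proportion of at least $(1-s/d)/2-o(1)$. The main tool is a version of Stein's degrees of freedom identity that holds simultaneously along the path, however many knots the path has.

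**Keywords:** $C_p$, degrees of freedom, false discoveries, Lasso, statistical dimension, variable selection

## 1 Introduction

The Lasso (Tibshirani 1996) is usually tuned to predict well, and its nonzero coefficients are then read as a list of important variables. This paper asks how long that list is.

Consider the model
$$y=X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),$$
where $X=(x_1,\dots,x_d)$ is fixed and $d$ may exceed $n$. Let $S$ be the support of $\beta$, with $1\le s=|S|<d$. For the Lasso estimate $\hat\beta(\lambda)$ define the model size, the loss and the regret by
$$M(\lambda)=\|\hat\beta(\lambda)\|_0,\qquad L(\lambda)=\frac{\|X\hat\beta(\lambda)-X\beta\|^2}{\sigma^2},\qquad R(\lambda)=L(\lambda)-\min_{\lambda'\ge0}L(\lambda').$$
Call $\lambda$ *faithful* if $\operatorname{sign}\hat\beta_j(\lambda)=\operatorname{sign}\beta_j$ for all $j\in S$. This puts no restriction on the noise variables.

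Leng, Lin & Wahba (2006) studied the choice $R(\lambda)=0$. They showed that the probability of selecting $S$ stays away from one for orthogonal designs and for $d=2$, and they expected the same of general designs. Meinshausen & Bühlmann (2006) gave a high dimensional example in which this probability tends to zero. Lyu, Tai, Kolar & Aragam (2024) bounded it for correlated Gaussian designs, and their bound is informative when $s$ is at most of order $\log d$ divided by the condition number. These results do not give the size of the selected model. For independent Gaussian covariates with $n$ and $d$ proportional, precise descriptions are available (Su, Bogdan & Candès 2017, Miolane & Montanari 2021). Chetverikov, Liao & Chernozhukov (2021) bounded the size of the cross-validated Lasso from above for well conditioned random designs.

We show that one number $\delta$, defined in (2.2), gives the answer for all designs on which the Lasso is unique. It depends only on $X$ and the signs of $\beta$. It is also the number of Gaussian projections of $X\beta$ at which noiseless $\ell_1$ minimization begins to recover $\beta$ (Amelunxen, Lotz, McCoy & Tropp 2014). Our main result is Theorem 5.1. If $\delta\ge\log^2d$ and $\ell=\log(ed/\delta)$, then with probability $1-O(1/d)$ every faithful $\lambda$ satisfies
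$$|M(\lambda)-\delta|\le C\Big\{\sqrt{\delta\ell R(\lambda)}+\ell R(\lambda)+\delta^{3/4}\sqrt{\log d}\Big\}.\tag{1.1}$$
No condition on eigenvalues, correlations or signal strength is used. Since (1.1) holds simultaneously in $\lambda$, it applies to any method of tuning.

The difficulty lies in this simultaneity. For fixed $\lambda$, the size $M(\lambda)$ is unbiased for the degrees of freedom (Zou, Hastie & Tibshirani 2007, Tibshirani & Taylor 2012). Bellec & Zhang (2021) controlled the error of this estimate for fixed $\lambda$ and for finite families. Tuning on the data destroys unbiasedness (Tibshirani & Rosset 2019), and the path may have exponentially many knots (Mairal & Yu 2012). We handle the whole path by an entropy argument. As a by-product we obtain an oracle inequality with leading constant one for the $C_p$-tuned Lasso.

Section 2 collects facts about the path and the descent cone. Section 3 treats exact tuning. Section 4 proves the uniform degrees of freedom identity, and Section 5 proves (1.1). Section 6 bounds the proportion of noise variables, and Section 7 contains discussions.

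Throughout, $C$ denotes an absolute constant that may change from line to line. Limits refer to sequences of problems with $d\to\infty$, in which $n,X,\beta,\sigma$ may all vary.

## 2 The Lasso path and the descent cone

Let $r$ be the rank of $X$. After projecting onto the column space and rescaling, we may assume that $X$ is $r\times d$, that $\sigma=1$, and that
$$y=\mu+g,\qquad \mu=X\beta,\qquad g\sim N(0,I_r).$$
For $\lambda>0$, $\hat\beta(\lambda)$ minimizes $\frac12\|y-Xb\|^2+\lambda\|b\|_1$. We take $\hat\beta(0)$ to be the solution of $Xb=y$ with the smallest $\ell_1$ norm. The following is our standing assumption on the design.

**(U)** For every $u\ne0$ in $\mathbb R^r$, the columns with $|x_j^Tu|=\|X^Tu\|_\infty$ are linearly independent.

Condition (U) holds if $X$ has full column rank, and almost surely if its entries have a joint density. Under (U), the solution is unique and continuous in $\lambda\ge0$, and its active columns are independent (Tibshirani 2013).

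The residual $u(\lambda;y)=y-X\hat\beta(\lambda)$ satisfies $X^Tu\in\lambda\,\partial\|\hat\beta(\lambda)\|_1$. It is the projection of $y$ onto $\{u:\|X^Tu\|_\infty\le\lambda\}$ (Tibshirani & Taylor 2012). We write
$$e(\lambda)=X\hat\beta(\lambda)-\mu=g-u(\lambda;y),\qquad T(\lambda)=g^Te(\lambda),$$
so that $L=\|e\|^2$. For a set $A$ of columns, $P_A$ denotes the projection onto their span.

**Lemma 2.1.** *Write $u=u(\lambda;y)$.*

1. *The map $y\mapsto u(\lambda;y)$ is 1-Lipschitz, and $u(\lambda;y+t(y-u))=u$ for $t>-1$.*
2. *If $\lambda'\le\lambda$ and $u'=u(\lambda';y)$, then $\|u-u'\|^2\le\|u\|^2-\|u'\|^2$.*
3. *Let $A$ be the active set and $\omega$ the sign vector of $\hat\beta(\lambda)$. Put $v=X_A(X_A^TX_A)^{-1}\omega_A$, with $v=0$ if $A$ is empty. Then $e=P_Ag-(I-P_A)\mu-\lambda v$ and $\|\lambda v\|\le\|u\|$.*

*Proof.* Part 1 holds for every projection onto a closed convex set.

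For part 2 we may assume $0<\lambda'<\lambda$. Monotonicity of the subdifferential gives $(\lambda'u-\lambda u')^T(u'-u)\ge0$, that is,
$$(\lambda-\lambda')\,u'^T(u-u')\ge\lambda'\|u-u'\|^2.$$
Hence $u'^T(u-u')\ge0$, which is equivalent to the claim.

Part 3 follows from $P_Au=\lambda v$ and $(I-P_A)u=(I-P_A)y$. □

Let $\tau=\operatorname{sign}\beta$. The image under $X$ of the $\ell_1$ descent cone at $\beta$, and its polar cone, are
$$\mathcal D=\{Xa:\tau^Ta+\|a_{S^c}\|_1\le0\},\qquad \mathcal N=\{u:\tau_jx_j^Tu=\|X^Tu\|_\infty\text{ for all }j\in S\}.\tag{2.1}$$
Let $e^*$ and $u^*$ be the projections of $g$ onto $\mathcal D$ and $\mathcal N$. They are orthogonal, and $g=e^*+u^*$. Let $J$ be the dimension of the face of $\mathcal D$ whose relative interior contains $e^*$. The probabilities $\Pr(J=k)$ are the conic intrinsic volumes of $\mathcal D$.

We use three facts from Amelunxen et al. (2014, Sections 3, 5 and 6). First, the *statistical dimension* of $\mathcal D$ has the two expressions
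$$\delta=E\|e^*\|^2=EJ.\tag{2.2}$$
Second, for $x>0$,
$$\Pr(|J-\delta|\ge x)\le8\exp\Big\{-\frac{x^2}{8(\delta+x)}\Big\}.\tag{2.3}$$
Third, let $q_m$ be the probability that a uniformly random $m$ dimensional subspace contains a nonzero point of $\mathcal N$. The cone $\mathcal N$ contains no line. If $\mathcal N\ne\{0\}$, the conic Crofton formula gives $q_m=2\Pr(J\in\{m-1,m-3,\dots\})$, and so
$$\Pr(J<m)=(q_m+q_{m-1})/2,\qquad 1\le m\le r.\tag{2.4}$$

## 3 A simple case: exact tuning

The first inequality below is a form of a standard bound for proximal estimators; see Oymak & Hassibi (2016).

**Lemma 3.1.** *We have $\min_\lambda L(\lambda)\le\|e^*\|^2$. Every faithful $\lambda$ satisfies $\|e(\lambda)-e^*\|^2\le R(\lambda)$.*

*Proof.* Take $\lambda=\|X^Tu^*\|_\infty$, so that $X^Tu^*\in\lambda\,\partial\|\beta\|_1$. Monotonicity of the subdifferential gives $(u-u^*)^Te\ge0$. Since $u-u^*=e^*-e$, it follows that $\|e\|\le\|e^*\|$.

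If $\lambda$ is faithful, its residual $u$ belongs to $\mathcal N$. As $u^*$ is the projection of $g$ onto $\mathcal N$,
$$\|e-e^*\|^2=\|u-u^*\|^2\le\|g-u\|^2-\|g-u^*\|^2=L(\lambda)-\|e^*\|^2\le R(\lambda).\qquad\square$$

**Proposition 3.2.** *Almost surely, $e^*$ lies in the span of at most $J+1$ columns of $X$, and every faithful minimizer of $L$ selects exactly $\min(J+1,r)$ variables.*

*Proof.* By Lemma 3.1, a faithful minimizer has $e=e^*$ and $u=u^*$.

Suppose $u^*\ne0$. Let $F\supseteq S$ be the set of $j$ at which $|x_j^Tu^*|$ is maximal, and put $\omega_j=\operatorname{sign}(x_j^Tu^*)$. For $a$ as in (2.1),
$$u^{*T}Xa\le\|X^Tu^*\|_\infty\,(\tau^Ta+\|a_{S^c}\|_1)\le0.$$
The cases of equality show that the face of $\mathcal D$ orthogonal to $u^*$ is
$$\Big\{Xa:\ \operatorname{supp}a\subseteq F,\quad \omega_ja_j\ge0\text{ on }F\setminus S,\quad \sum_{j\in F}\omega_ja_j=0\Big\}.$$
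By (U), this face is linearly isomorphic to $\mathbb R^{s-1}\times[0,\infty)^{|F|-s}$. Thus $e^*=Xa$ for a unique $a$ supported in $F$, and $J=|S\cup\operatorname{supp}a|-1$. At a faithful minimizer, $\hat\beta-\beta$ is supported in $F$ and therefore equals $a$. Hence $M=J+1\le r$.

If $u^*=0$, then $g\in\mathcal D$, so $J=r$ almost surely. The first claim is then trivial. A faithful minimizer interpolates $y$, and so almost surely uses $r$ columns. □

This explains the constants found by Leng, Lin & Wahba (2006). Let $r\ge2$ and $\tau=(1,0,\dots,0)$. Exact recovery of the signs requires $J=0$, that is, $g\in\mathcal N$. Conversely, $g\in\mathcal N$ gives zero loss and $\hat\beta=\beta$. The probability of success is therefore $\Pr(x_1^Tg=\|X^Tg\|_\infty)$. By symmetry this is $1/(2d)$ for orthonormal columns, and $1/4$ for two standardized columns with any correlation in $(-1,1)$.

## 4 Degrees of freedom along the whole path

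Assume from now on that $d\ge3$. Stein's identity says that $EM(\lambda)=ET(\lambda)$ for each fixed $\lambda$. We show that $M$ and $T$ are close at all $\lambda$ at once.

**Theorem 4.1.** *For every design satisfying (U) and every $\mu$, with probability at least $1-2/d$,*
$$|M(\lambda)-T(\lambda)|\le C\{M(\lambda)+L(\lambda)+\log^2d\}^{3/4}\sqrt{\log d}\quad\text{for all }\lambda\ge0.\tag{4.1}$$

For fixed $\lambda$, the map $g\mapsto g+te$ is a bijection with Jacobian $(1+t)^M$. This change of variables underlies Steiner formulas (McCoy & Tropp 2014), and it yields exponential bounds for $M-T$. When $\lambda$ depends on $g$, the map need not be injective. We show that at a well chosen resolution it loses little information. The pigeonhole choice of that resolution is in the spirit of the entropy decrement argument of Tao (2016).

*Proof.* We write $H$ for entropy, $h$ for differential entropy and $\mathcal I$ for mutual information. Put $V=M+L+\log^2d$.

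*Step 1: reduction.* By Markov's inequality, $\|g\|\le d$ with probability at least $1-1/d$. On this event, any $\lambda$ with $V>d^4$ has $|M-T|\le d+d\sqrt L\le2V^{3/4}$.

For the remaining $\lambda$, fix $w=2^i\log^2d\le2d^4$ with $i\ge1$, and fix one of the two values
$$t=\pm\tfrac12w^{-1/4}\sqrt{\log d}.$$
Note that $|t|\le1/2$. Let $\mathcal B$ be the set of $g$ with $\|g\|\le d$ for which some $\lambda$ satisfies $V\le w$ and
$$M\log(1+t)-tT-t^2L/2>C_1\sqrt w\log d.\tag{4.2}$$
We shall prove that, for a large absolute constant $C_1$,
$$\Pr(\mathcal B)\le d^{-2\sqrt w}.\tag{4.3}$$
The sum of these bounds over $i$ and the two signs is at most $1/d$. Outside all the sets $\mathcal B$, the inequality $\log(1+t)\ge t-t^2$ shows that $V\le w$ implies
$$|M-T|\le|t|w+C_1\sqrt w\,(\log d)/|t|\le Cw^{3/4}\sqrt{\log d}.$$
Choosing $w\in[V,2V]$ gives (4.1).

It remains to prove (4.3), and we may assume $\Pr(\mathcal B)>0$. The Lasso solution is a semialgebraic function of $(g,\lambda)$. Hence $\mathcal B$ is measurable, and we can choose on it a measurable $\lambda=\lambda(g)$ satisfying $V\le w$ and (4.2).

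For the rest of the proof, $g$ has its conditional law given $\mathcal B$, and all path quantities are evaluated at $\lambda(g)$. Then
$$h(g)=\tfrac12E\|g\|^2+\tfrac r2\log2\pi+\log\Pr(\mathcal B).\tag{4.4}$$
Since $\|e\|^2\le2d^4$, both $\|u\|$ and $\|g+te\|$ are at most $b=2d^2$.

*Step 2: choice of a resolution.* Put $K=\lceil\sqrt w\rceil$ and $\rho_k=d^{-k-3}$ for $0\le k\le K$. In the notation of Lemma 2.1(3), define the label
$$W=\big(\omega,\ \lfloor\|\lambda v\|/\rho_K\rfloor\big).$$
It takes at most $(2d+1)^w(1+b/\rho_K)$ values, so $H(W)\le Cw\log d$. It determines $A$ and $v$, and hence a vector $c(W)$ such that
$$\|e-P_Ag-c(W)\|\le\rho_K.\tag{4.5}$$

Let $H_k=H(W\mid g+\rho_kZ)$, where $Z$ is an independent standard normal vector. All the $H_k$ lie in $[0,H(W)]$. By telescoping, some $k\in\{1,\dots,K\}$ satisfies
$$H_{k-1}-H_k\le H(W)/K\le C\sqrt w\log d.\tag{4.6}$$
Fix this $k$ and write $\rho=\rho_k$. With $Z_0,Z_1$ standard normal and independent of each other and of $g$, set
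$$g_0=g+d\rho Z_0,\qquad g_1=g+\rho Z_1,\qquad z=g_1+t\{P_Ag_1+c(W)\}.$$
Thus $H(W\mid g_0)=H_{k-1}$ and $H(W\mid g_1)=H_k$. By (4.5), the vector $\Delta=z-(g+te)$ satisfies
$$\|\Delta\|\le\tfrac32\rho\|Z_1\|+\tfrac12\rho,\qquad E\|\Delta\|^2\le4d\rho^2.\tag{4.7}$$

*Step 3: change of variables.* Given $W$, the vector $z$ is an affine function of $g_1$ with determinant $(1+t)^M$. Therefore
$$h(z\mid W)=h(g_1\mid W)+EM\log(1+t).$$
All differential entropies here are finite, because the densities are bounded and have finite second moments. Now $h(z)=h(z\mid W)+H(W)-H(W\mid z)$, and likewise for $g_1$. This gives
$$h(z)=h(g_1)+EM\log(1+t)+H_k-H(W\mid z).$$
Adding independent noise increases entropy, so $h(g_1)\ge h(g)$. Comparison with the standard normal density, together with (4.7) and $\rho\le d^{-4}$, gives
$$h(z)-\tfrac r2\log2\pi\le\tfrac12E\|z\|^2\le\tfrac12E\{\|g\|^2+2tT+t^2L\}+C.$$
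Combining these relations with (4.2) and (4.4), we obtain
$$C_1\sqrt w\log d\le-\log\Pr(\mathcal B)+C+H(W\mid z)-H_k.\tag{4.8}$$

*Step 4: approximate inversion.* We show that $z$ and a short additional message determine $g$ more accurately than $g_0$ does.

Let $y'=(1+t)\mu+z$, which is a function of $z$ alone. Since $y-u=\mu+e$, we have $y+t(y-u)=y'-\Delta$. By Lemma 2.1(1), the point $u'=u(\lambda;y')$ satisfies $\|u-u'\|\le\|\Delta\|$.

The residual path for the data $y'$ runs continuously from $0$ to $y'$. By Lemma 2.1(2), for each integer $j$ with $0\le j\rho^2\le\|y'\|^2$ it has exactly one point $u^{(j)}$ of squared norm $j\rho^2$. Define
$$Q=\lfloor\|u'\|^2/\rho^2\rfloor\ \text{ if }\|\Delta\|\le b,\qquad Q=0\ \text{ otherwise}.$$
In both cases $\|u-u^{(Q)}\|\le\|\Delta\|+\rho$. In the first case this follows from Lemma 2.1(2), and in the second from $\|u\|\le b$. Moreover $0\le Q\le4b^2/\rho^2$, so
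$$H(Q)\le C\sqrt w\log d.$$

From $e=g-u$ we get $g=(z-\Delta+tu)/(1+t)$. The vector $\hat g=(z+tu^{(Q)})/(1+t)$ is a function of $(z,Q)$, and
$$\|g-\hat g\|\le3\|\Delta\|+\rho,\qquad E\|g-\hat g\|^2\le49d\rho^2.$$
Given $(g,z,Q)$, the law of $g_0$ is $N(g,d^2\rho^2I_r)$. Mutual information is at most the mean Kullback–Leibler divergence from any reference law, and we take $N(\hat g,d^2\rho^2I_r)$ as the reference. As $W$ is a function of $g$,
$$\mathcal I(W;g_0\mid z,Q)\le\mathcal I(g;g_0\mid z,Q)\le\frac{E\|g-\hat g\|^2}{2d^2\rho^2}\le C.$$
Consequently,
$$H(W\mid z)\le H(Q)+\mathcal I(W;g_0\mid z,Q)+H(W\mid g_0)\le H_{k-1}+C\sqrt w\log d.$$
By (4.6) and (4.8), $\log\Pr(\mathcal B)\le(C-C_1)\sqrt w\log d$, where $C$ does not depend on $C_1$. Taking $C_1=C+2$ proves (4.3). □

We also need a standard union bound. With probability at least $1-1/d$, for every set $B$ of $k\ge1$ columns, the projection $P_{B,\mu}$ onto the span of these columns and $\mu$ satisfies
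$$\|P_{B,\mu}\,g\|^2\le Ck\log(ed/k).\tag{4.9}$$
Indeed, there are at most $(ed/k)^k$ such sets. For each of them, the norm exceeds $\sqrt{k+1}+\sqrt{6k\log(ed/k)}$ with probability at most $(ed/k)^{-3k}$.

Let $\hat\lambda_{C_p}$ minimize $\|y-X\hat\beta(\lambda)\|^2+2\sigma^2M(\lambda)$ over all $\lambda\ge0$. A minimizer exists because the criterion is lower semicontinuous and eventually constant.

**Corollary 4.2.** *Under (U), let $L_0=\min_\lambda L(\lambda)$. With probability at least $1-3/d$,*
$$M(\lambda)\le C\{L(\lambda)\log d+\log^2d\}\quad\text{for all }\lambda,\tag{4.10}$$
$$L(\hat\lambda_{C_p})\le L_0+C\{L_0^{3/4}\log^{5/4}d+\log^5d\}.\tag{4.11}$$

*Proof.* The vector $e$ lies in the span of $\mu$ and the active columns, so (4.9) gives $T\le C\sqrt{(M+1)L\log d}$. By (4.1) and Young's inequality,
$$M\le\tfrac14(M+1)+CL\log d+\tfrac14(M+L)+C\log^2d.$$
This proves (4.10). Substituting in (4.1), we find that for all $\lambda$,
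$$|M-T|\le C(L^{3/4}\log^{5/4}d+\log^2d).$$
Up to a term free of $\lambda$, the $C_p$ criterion equals $L+2(M-T)$. Comparing $\hat\lambda_{C_p}$ with a minimizer of $L$ shows that $\hat L=L(\hat\lambda_{C_p})$ satisfies
$$\hat L\le L_0+C(\hat L^{3/4}\log^{5/4}d+\log^2d).$$
Young's inequality gives $\hat L\le2L_0+C\log^5d$. Inserting this bound on the right proves (4.11). □

## 5 Nearly optimal tuning with general designs

**Theorem 5.1.** *Suppose that (U) holds and $\delta\ge\log^2d$, and put $\ell=\log(ed/\delta)$. With probability at least $1-C/d$, every faithful $\lambda$ satisfies*
$$\Big|\frac{M(\lambda)}\delta-1\Big|\le C\bigg\{\sqrt{\frac{\ell R(\lambda)}\delta}+\frac{\ell R(\lambda)}\delta+\Big(\frac{\log^2d}\delta\Big)^{1/4}\bigg\}.$$

*Proof.* The norm $\|e^*\|$ is a 1-Lipschitz function of $g$. Gaussian concentration, (2.2) and (2.3) show that with probability at least $1-C/d$,
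$$\big|\|e^*\|^2-\delta\big|+|J-\delta|\le C\sqrt{\delta\log d}.\tag{5.1}$$
We work on the event where (4.1), (4.9) and (5.1) hold. Let $\lambda$ be faithful.

The active set contains $S$, so $e$ lies in the span of $M$ columns. By Proposition 3.2, $e-e^*$ lies in the span of $k\le M+J+1\le C(M+\delta)$ columns. Since $x\log(ed/x)$ increases on $(0,d]$, we have $k\log(ed/k)\le\max(k,\delta)\,\ell$. Also $g^Te^*=\|e^*\|^2$. Hence (4.9) and Lemma 3.1 give
$$\big|T-\|e^*\|^2\big|=|g^T(e-e^*)|\le C\sqrt{(M+\delta)\ell R}.$$

Lemma 3.1 also gives $L\le\|e^*\|^2+R\le C\delta+R$. Put $D=|M-\delta|$. By (4.1), (5.1) and the last display,
$$D\le C\sqrt{(D+\delta)\ell R}+C(D+\delta+R)^{3/4}\sqrt{\log d}.$$
By Young's inequality, the right side is at most
$$\tfrac12D+C\big\{\sqrt{\delta\ell R}+\ell R+\delta^{3/4}\sqrt{\log d}+\log^2d\big\}.$$
Finally, $\delta\ge\log^2d$ implies $\log^2d\le\delta^{3/4}\sqrt{\log d}$. This proves (1.1), which is the assertion. □

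**Corollary 5.2.** *Assume (U). Let $\tilde\lambda$ be a random tuning parameter satisfying one of the following conditions.*

*(a) $\delta/\log^2d\to\infty$ and $R(\tilde\lambda)=o_P(\delta/\ell)$.*

*(b) $\delta/\log^9d\to\infty$ and $\tilde\lambda=\hat\lambda_{C_p}$.*

*Then, for every $\eta>0$,*
$$\Pr\big(\tilde\lambda\text{ is faithful and }|M(\tilde\lambda)/\delta-1|>\eta\big)\to0.$$
*Suppose in addition that $\|Xa\|\ge\phi\|a\|$ whenever $\|a\|_0\le s+C\delta\log d$, and that $\min_{j\in S}|\beta_j|>\sigma\sqrt{2\delta}/\phi$. Then $\tilde\lambda$ is faithful with probability tending to one, and $M(\tilde\lambda)/\delta\to1$ in probability.*

*Proof.* In case (a), apply Theorem 5.1. In case (b), Lemma 3.1 and (5.1) give $L_0=O_P(\delta)$. Then (4.11) gives $\ell R/\delta=O_P\{(\log^9d/\delta)^{1/4}\}$, so (a) holds.

In either case $L(\tilde\lambda)\le\|e^*\|^2+R(\tilde\lambda)\le2\delta$ with probability tending to one. By (4.10), $\hat\beta-\beta$ then has at most $s+C\delta\log d$ nonzero entries. Under the additional assumptions, $\|\hat\beta-\beta\|\le\sigma\sqrt{2\delta}/\phi$, so all signs on $S$ are correct. □

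The tolerance in (a) has the right order.

**Proposition 5.3.** *Let $X=I_d$, $\sigma=1$, $s=\lfloor\sqrt d\rfloor$ and $|\beta_j|=d$ on $S$. There is a nonrandom $\lambda_2$, faithful with probability tending to one, such that $R(\lambda_2)=O_P(\delta/\ell)$ and $M(\lambda_2)/\delta\to1/3$ in probability.*

*Proof.* Here $\delta\sim2s\log(d/s)$ (Amelunxen et al. 2014, Proposition 4.5). Thus $s=o(\delta)$ and $\ell\asymp\log d$. With probability tending to one, every $\lambda\le d/2$ is faithful and the minimizer $\lambda_0$ of $L$ lies in this range. There
$$L(\lambda)=\sum_{j\in S}(\tau_jg_j-\lambda)^2+\sum_{j\notin S}(|g_j|-\lambda)_+^2.$$
So $L$ is continuously differentiable, $L''=2M$ between knots, and $M$ is nonincreasing.

Choose $\lambda_1<\lambda_2$ so that $(d-s)\Pr(|g_1|>\lambda)$ equals $2\delta$ and $\delta/3$, respectively. Binomial concentration gives $M(\lambda_1)/\delta\to2$ and $M(\lambda_2)/\delta\to1/3$. Corollary 5.2 gives $M(\lambda_0)/\delta\to1$. Hence $\lambda_1<\lambda_0<\lambda_2$ with probability tending to one.

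The normal hazard rate at $x$ is at least $x$, so $\lambda_2-\lambda_1\le(\log6)/\lambda_1=O(\ell^{-1/2})$. As $L'(\lambda_0)=0$,
$$R(\lambda_2)\le M(\lambda_1)(\lambda_2-\lambda_1)^2=O_P(\delta/\ell).\qquad\square$$

## 6 The proportion of noise variables

It remains to compare $\delta$ with $s$. A design can make $\delta$ close to $s$ for particular supports, but not for most of them. Fix signs $\xi\in\{-1,1\}^d$. Let $S$ be a uniformly random set of size $s$, independent of the noise, and let $\operatorname{sign}\beta_j=\xi_j$ on $S$. The magnitudes may depend on $S$ in any way. Put
$$m_0=\frac{2sd}{s+d}.$$

The next lemma combines Grünbaum's (1968) interpretation of angle sums as face counts of random projections with the upper bound theorem. Sepehri & Harris (2017) used that theorem to count the models available to the Lasso with $n$ observations.

We need two classical facts. An $m$ dimensional polytope with at most $d$ vertices has no more faces of any dimension than the cyclic polytope with $d$ vertices (McMullen 1970). A set $S\subset\{1,\dots,d\}$ of size $s$ is the vertex set of a proper face of that cyclic polytope exactly when $s+\nu(S)\le m$ (Shephard 1968). Here $\nu(S)$ is the number of maximal runs of consecutive integers in $S$ that have odd length and contain neither $1$ nor $d$.

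**Lemma 6.1.** *Assume (U), and let $0<\eta<1$. The fraction of supports with $\mathcal N\ne\{0\}$ and $\delta\le m_0-\eta s$ is at most $C/(\eta^2s)$.*

*Proof.* Changing the signs of the columns, we may take all $\xi_j=1$. We first show that
$$E_S\,q_m\le\Pr(s+\nu(S)\le m),\qquad1\le m\le r.\tag{6.1}$$
The right side is one for $m=d$, so assume $m<d$. Realize the random subspace as the row space of an $m\times r$ standard Gaussian matrix $G$, and put $z_j=Gx_j$.

Almost surely the $z_j$ satisfy (U). To see this, consider a sign pattern with $k$ nonzero entries whose cone $\mathcal N$ is nonzero. Its columns are independent, and the cone lies in a subspace of dimension $r-k+1$. Almost surely the row space meets that subspace nontrivially only if $k\le m$, and in that case $G$ preserves the independence of the $k$ columns.

Suppose now that the row space contains a nonzero point of the cone of $S$. By (U) for the $z_j$, we can perturb this point to obtain a linear functional that equals one at $z_j$ for $j\in S$ and is below one at all other $z_j$. The $z_j$, $j\in S$, are independent, so such a functional still exists after a small perturbation of all the points into general position. Each such $S$ is then a face of one simplicial $m$ dimensional polytope with at most $d$ vertices. The two classical facts give (6.1).

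Next we show that
$$E(s+\nu(S)-m_0)^2\le9s.\tag{6.2}$$
Let $S'$ contain each index independently with probability $\theta=s/d$. Then
$$E\nu(S')=\sum_{k\text{ odd}}(d-k-1)_+(1-\theta)^2\theta^k.$$
This differs from $d\theta(1-\theta)/(1+\theta)=m_0-s$ by at most $2\theta/(1+\theta)^2\le1/2$. Adding or removing one index changes $\nu$ by at most one, so the Efron–Stein inequality gives $\operatorname{Var}\nu(S')\le s$. Coupling $S$ and $S'$ so that one contains the other gives $E(\nu(S)-\nu(S'))^2\le\operatorname{Var}|S'|\le s$. These three bounds imply (6.2).

To finish, we may assume that $\eta^2s$ exceeds a large constant. Take $m=\lceil m_0-\eta s/2\rceil$. For a support as in the statement, (2.3) gives $\Pr(J<m)\ge1/2$. Hence $q_{\min(m,r)}\ge1/2$, by (2.4) if $m\le r$ and by $q_r=1$ otherwise. By (6.1), (6.2) and Chebyshev's inequality, the fraction of such supports is at most
$$2\Pr(s+\nu(S)\le m)\le C/(\eta^2s).\qquad\square$$

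**Theorem 6.2.** *Assume (U), and let the support be random as above. Suppose either that $s/\log^2d\to\infty$ and $R(\tilde\lambda)=o_P(s/\log(ed/s))$, or that $s/\log^9d\to\infty$ and $\tilde\lambda=\hat\lambda_{C_p}$. Then, for every $\eta>0$,*
$$\Pr\Big(\tilde\lambda\text{ is faithful and }\frac{M(\tilde\lambda)-s}{M(\tilde\lambda)}\le\frac12\Big(1-\frac sd\Big)-\eta\Big)\to0.$$

*Proof.* If $\mathcal N=\{0\}$, no $\lambda$ is faithful. For $\lambda>0$ this follows from the optimality conditions, and for $\lambda=0$ from linear programming duality. By Lemma 6.1, we may therefore restrict attention to supports with $\delta\ge(1-o(1))m_0$.

Now $m_0\ge s$, and $\delta/\log(ed/\delta)$ increases with $\delta$. Apply Theorem 5.1 conditionally on $S$, using (4.11) in the case of $C_p$ as in Corollary 5.2. Outside an event of vanishing probability, a faithful $\tilde\lambda$ has $M\ge(1-o(1))m_0$. Since $1-s/m_0=(1-s/d)/2$, the result follows. □

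The bound is attained by some standardized designs.

**Proposition 6.3.** *Fix $s<d$, let all $\xi_j=1$, and let $x_i^Tx_j=\exp\{-\gamma^2(i-j)^2/2\}$. For small enough $\gamma>0$, every support has $\delta\le s+\nu(S)+2$.*

*Proof.* This design has rank $d$. Fix $S$ and put $m=s+\nu(S)+1\le d$. Take a polynomial with a root at each point of $S$, and double one root in each run counted by $\nu(S)$. It has degree $m-1$ and constant sign on the other indices. So some polynomial of degree $m-1$ equals one on $S$ and lies in $(0,1)$ at the other indices.

The rows of $GX$ have the law of $(f_i(\gamma j))_{j\le d}$, where $f_1,\dots,f_m$ are independent smooth stationary Gaussian processes with covariance $e^{-t^2/2}$. The matrix $(f_i^{(k)}(0))_{i\le m,\,0\le k<m}$ is almost surely invertible. Hence the span of the $f_i$ contains functions of the form $t^k+O(t^m)$ for each $k<m$. As $\gamma\to0$, the row space thus has a basis converging to the vectors $(j^k)_{j\le d}$, $k<m$.

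These limit vectors can interpolate arbitrary values on $S$. So for small $\gamma$ the row space contains a vector equal to one on $S$ and in $(0,1)$ elsewhere. Thus $q_m\to1$. It follows that $\Pr(J\le m)\to1$, by (2.4) if $m<d$ and trivially otherwise. Therefore $\limsup_{\gamma\to0}\delta\le m$, and there are only finitely many supports. □

For these designs and sufficiently large coefficients, Corollary 5.2 and (6.2) show that the proportion in Theorem 6.2 equals $(1-s/d)/2+o_P(1)$.

## 7 Discussions

The phenomenon described by Leng, Lin & Wahba (2006) does not depend on orthogonality, or on an oracle that knows the loss. For large enough models, any faithful and nearly optimal choice of $\lambda$ selects about $\delta$ variables. For a typical support with $s=o(d)$, this is at least about $2s$ on every design satisfying (U).

Theorem 5.1 also gives the price of correct selection. If $\delta/\log^2d$ is large and $\delta/s$ stays above a constant greater than one, then with probability $1-O(1/d)$ every $\lambda$ that recovers the signs of $\beta$ exactly has regret at least of order $\delta/\log(ed/\delta)$.

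The results have limits. The size formula says nothing about a fit that omits a true variable or reverses its sign, although Theorem 4.1 and Corollary 4.2 hold in that case too. The regret condition has been verified only for exact tuning and for $C_p$ with known variance, and we make no claim that $K$-fold cross validation satisfies it. The exponent $3/4$ in Theorem 4.1 and the powers of $\log d$ may not be optimal. Finally, the proofs use the fact that the Lasso residual is a convex projection, so they do not cover the Lars or Forward Stagewise regression where those paths differ from the Lasso path.
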